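\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tQ}{\tilde{Q}}
\newcommand{\vev}[1]{\langle #1\rangle}

\title{How Many Grassmann Parameters Does a\\ Supersymmetric Neural Network Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many Grassmann parameters an exactly supersymmetric neural network needs in order to reproduce all correlators of a given theory that contain at most $n$ fermions ($n$ even) and any number of bosons. We treat off-shell scalar superfields with tempered correlators, with $q=2$ supercharges in one dimension or $q=4$ in four dimensions. For every such theory $n+q$ parameters suffice, if the network may be complex-valued and of random finite width. If the theory clusters and has a nonzero connected two-point function, no architecture can use fewer. In particular, the entire bosonic sector of such a four-dimensional theory costs exactly four Grassmann parameters. The upper bound rests on a positivity property of the product of all supercharges in Lorentzian decay kinematics. We also construct explicit superpartners for ordinary smooth translation-invariant networks with bounded moments, and list all purely bosonic Ward identities of one unconstrained superfield in one dimension.
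\end{abstract}

\tableofcontents

\section{Introduction}

Wide random neural networks are Gaussian processes \cite{neal}, and hence generalized free fields. Neural network field theory (NN-FT) builds on this fact by using an architecture and a density on its parameters as the definition of a Euclidean field theory \cite{HMS,building,DHMSS}. For commuting fields the reach of this definition is now fairly well understood. Every probability measure on tempered distributions has a network description with countably many parameters \cite{FHM}, while at finite width there are obstructions involving reflection positivity and cluster decomposition \cite{FM,harvey}.

Frank, Halverson, Maiti and Ruehle \cite{FHMR} added Grassmann parameters, and with them fermions and supersymmetry. Their supersymmetric neuron is
\begin{equation}
\cos\big(W\cdot x+\xi\theta+\tilde\xi\tilde\theta+b\big),\label{eq:neuron}
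\end{equation}
where the Grassmann weights $\xi,\tilde\xi$ have uniform densities, so that a supersymmetry transformation can be absorbed by shifting parameters. Their Grassmann formalism has since been used to obtain free supersymmetric sectors in two dimensions in a limit of large width \cite{robinson}. It has remained unclear which theories exactly supersymmetric networks can describe. The uniform density has total mass zero, as noted in \cite{FHMR}. It also annihilates every correlator of the lowest component of \eqref{eq:neuron}, because that component does not depend on $\xi,\tilde\xi$.

There is a reason to fear that the difficulty is general. In a network with $k$ Grassmann parameters, any product of more than $k$ fermions is zero. Supersymmetric Ward identities tie correlators with $j$ fermions to correlators with $j+2$, so the vanishing could propagate down to the bosons. Can an exactly supersymmetric network with finitely many Grassmann parameters get even the bosonic correlators of an interacting theory right? If so, how many does it need?

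In this paper we answer both questions for the two superspaces of \cite{FHMR}, which have $q=2$ and $q=4$ supercharges. Consider any supersymmetric theory of finitely many general, chiral and antichiral scalar superfields, formulated off shell, whose correlators are tempered distributions. For even $n$, let $k_n$ be the least number of Grassmann parameters in a normalized, exactly supersymmetric network that reproduces every correlator with at most $n$ fermions. Networks may be complex-valued and of random width; the definitions are in Section \ref{sec:setup}. We prove in Section \ref{sec:upper} that $k_n\le n+q$. In Section \ref{sec:lower} we prove that
\begin{equation}
k_n=n+q
\end{equation}
whenever the theory clusters and has a nonzero connected two-point function. In the optimal network $n$ parameters are Gaussian, and the other $q$ are biases added to the odd coordinates of superspace. Section \ref{sec:applications} gives explicit architectures and an application to quantum mechanics.

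The closest general result is the universality theorem of \cite{FHM}. It concerns probability measures, and so does not cover anticommuting fields or Ward identities that involve them. Several of our ingredients are classical. Integration over supertranslations is familiar from instanton calculus \cite{NSVZ}, and promoting an ordinary field to a superfield by means of a Goldstone fermion goes back to \cite{VA,IK}. At generic momenta it is also well known that solutions of Ward identities can be written as products of supercharges acting on unconstrained functions; see e.g.\ \cite{EFK}. What is new here is the control of fermion number. We show that the unconstrained function may be chosen to contain at most $n$ fermions without changing any correlator with at most $n$ fermions, and that the resulting count cannot be improved.

\section{Normalized Supersymmetric Networks}\label{sec:setup}

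This section fixes definitions and introduces the layer that will make our networks supersymmetric.

\subsection{Superfields, Theories and Networks}

We treat both superspaces at once. Let $r\in\{1,2\}$, $d=r^2$ and $q=2r$. The supercharges $Q_a,\tQ_a$, $a=1,\dots,r$, satisfy
\begin{equation}
\{Q_a,\tQ_b\}=\partial_{ab},\qquad \{Q_a,Q_b\}=\{\tQ_a,\tQ_b\}=0.\label{eq:algebra}
\end{equation}
Here $\partial_{11}$ is a nonzero multiple of $\partial_\tau$ if $d=1$, and $\partial_{ab}$ is a nonzero multiple of $\sigma^m_{ab}\partial_m$, with $\sigma^m=(\sigma_j,i\mathbf 1)$, if $d=4$. We use only two facts about these operators. They form a basis of the complex constant vector fields on $\R^d$, and substituting $\partial\to ik$ with $k$ real and nonzero gives an invertible $r\times r$ matrix. We write $Q_\alpha$, $\alpha=1,\dots,q$, for all the supercharges, with $Q_{r+a}=\tQ_a$, and set
\begin{equation}
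T=Q_1Q_2\cdots Q_q .
\end{equation}

Fix finitely many bosonic scalar superfields \cite{WB}. If $\phi$ is the lowest component of one of them, a basis of its components is
\begin{equation}
Q^I\tQ^J\phi\ \ \text{(general)},\qquad Q^I\phi\ \ \text{(chiral, $\tQ_a\phi=0$)},\qquad \tQ^J\phi\ \ \text{(antichiral, $Q_a\phi=0$)},\label{eq:components}
\end{equation}
where $Q^I$ and $\tQ^J$ are ordered products over subsets $I,J\subset\{1,\dots,r\}$. The \emph{level} of a component is its number of supercharges. Components of odd level are fermions. All others, including auxiliary fields, are bosons. As usual in Euclidean signature, chiral and antichiral superfields are independent. Let $V$ be the graded vector space spanned by all the components.

Let $\cA$ be the free graded-commutative algebra of polynomials in the smeared fields $u(f)$, with $u\in V$ and $f$ a Schwartz function. Let $\cA_j$ be the span of the monomials with exactly $j$ fermions. The $Q_\alpha$ act on $\cA$ as odd derivations, determined by \eqref{eq:algebra} and \eqref{eq:components}.

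A \emph{theory} is a linear functional $\vev{\cdot}$ on $\cA$ with $\vev1=1$, which vanishes on $\cA_j$ for odd $j$, and whose $m$-point functions are translation-invariant tempered distributions on all of $(\R^d)^m$. It is \emph{supersymmetric} if $\vev{Q_\alpha O}=0$ for all $O$ and $\alpha$. It \emph{clusters} if $\vev{O_1\,\tau_aO_2}\to\vev{O_1}\vev{O_2}$ as $|a|\to\infty$, where $\tau_a$ is translation by $a$. We do not assume an action or reflection positivity.

A \emph{network with $k$ Grassmann parameters} $\chi_1,\dots,\chi_k$ has ordinary parameters $\omega$ drawn from a probability measure. For each $\omega$ it specifies a density $\rho_\omega$ in the complex Grassmann algebra $\Lambda[\chi]$, and for each component $u$ a smooth $\Lambda[\chi]$-valued function $u_\omega(x)$ with the parity of $u$. Its correlators are
\begin{equation}
\vev O=\E_\omega\int d^k\chi\;\rho_\omega\,O(u_\omega).\label{eq:network}
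\end{equation}
The network \emph{realizes} a theory if \eqref{eq:network} converges absolutely and agrees with the theory for all test functions in the space $\cH$ of finite linear combinations of Hermite functions. This space is closed under differentiation and dense in Schwartz space, so a network realizes at most one theory. A \emph{supersymmetric network} is one that realizes a supersymmetric theory. In particular, it is normalized.

\subsection{The Supertranslation Layer}

Start from a network with an even density, an even number of Grassmann parameters, and translation-invariant tempered correlators. We call it the \emph{seed}. It need not be supersymmetric or normalized. Introduce new Grassmann parameters $\eta_1,\dots,\eta_q$ and replace each component $u$ by $e^{\eta\cdot Q}u$, evaluated on the seed. Up to a rescaling of $\eta$, this is the substitution
\begin{equation}
\Phi(X)\longmapsto\Phi(X^\eta),
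\end{equation}
where $X^\eta$ is the supertranslate of the superspace point $X$. Thus $\eta$ is a bias on the odd inputs. Following \cite{FHMR}, we give it the uniform density.

Since $\eta\cdot Q$ is an even derivation, $e^{\eta\cdot Q}$ respects products, and an observable $O$ is replaced by $e^{\eta\cdot Q}O$. The $\eta$ integral extracts the antisymmetrized product of all $q$ supercharges. With a suitable orientation of $d^q\eta$, this equals $T$ plus terms containing a factor $\partial_{ab}$. Those terms have zero expectation by translation invariance. The layer therefore produces the correlators $\vev{TO}_{\rm seed}$. They satisfy the Ward identities, because $TQ_\alpha$ is again a sum of terms containing a factor $\partial_{ab}$.

As with \eqref{eq:neuron}, the total mass is zero, since $T1=0$. We supply the missing mass with a \emph{constant network}, in which the lowest components are $x$-independent random numbers and all other components vanish. Every $Q_\alpha u$ vanishes on such a configuration, so its correlators $\vev\cdot_0$ are supersymmetric. A fair coin selects between the two networks. On heads we output the supertranslated seed, with its density multiplied by $2$. On tails we output the constant network, with $2$ times any even normalized Grassmann density. The result is a supersymmetric network with correlators
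\begin{equation}
\vev O'=\vev O_0+\vev{TO}_{\rm seed}.\label{eq:master}
\end{equation}
It has $q$ more Grassmann parameters than the seed.

\section{Truncating Supersymmetry in Fermion Number}\label{sec:upper}

We now show that networks of the form \eqref{eq:master} are universal.

\begin{theorem}\label{thm:upper}
Let $\vev\cdot$ be a supersymmetric theory as defined in Section \ref{sec:setup}, and let $n\ge0$ be even. There is a supersymmetric network with $n+q$ Grassmann parameters, of the form \eqref{eq:master}, such that
\[
\vev O'=\vev O\qquad\text{for all }O\in\cA_j,\ j\le n .
\]
Each draw of its seed is a finite complex combination of Hermite functions with coefficients in $\Lambda[\chi_1,\dots,\chi_n]$. If $d=4$ and $\vev\cdot$ is rotation invariant, then $\vev\cdot'$ can be taken rotation invariant.
\end{theorem}

To see the difficulty, suppose that the theory has been written as \eqref{eq:master} with no restriction on the seed. The operator $T$ can raise fermion number by $q$. Simply discarding the unused correlators of the seed would therefore leave up to $n+q$ fermions in the seed, and $n+2q$ in the network. To reach $n+q$ we must find a different seed, with at most $n$ fermions.

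\subsection{Correlators in Momentum Space}

Fix the number $m\ge1$ of insertions, which we call slots. Let $p_1,\dots,p_m$ be $r\times r$ matrices of variables, and set
\begin{equation}
R=\C[p_1,\dots,p_m]/(p_1+\dots+p_m)\cong\C[p_2,\dots,p_m],\qquad M=R\otimes V^{\otimes m}.
\end{equation}
Let $\cT\cong\mathcal S'(\R^{d(m-1)})$ be the space of translation-invariant tempered distributions in $x_1,\dots,x_m$. The entry $(p_i)_{ab}$ acts on $\cT$ as $\partial_{ab}$ in the variable $x_i$. The $m$-point functions of a theory then form an $R$-linear map $G:M\to\cT$.

On $M$, each supercharge is a sum over slots with the usual fermionic signs, and in slot $i$ the anticommutator \eqref{eq:algebra} is $p_i$. The total momentum is zero, so all the $Q_\alpha$ anticommute on $M$. The Ward identities say that $G$ vanishes on $\sum_\alpha Q_\alpha M$.

Call a tensor $\phi_1\otimes\dots\otimes\phi_m$ of lowest components \emph{pure} if its factors are all chiral or all antichiral. In the chiral case
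\begin{equation}
\tQ_b\,(\phi_1\otimes\cdots\otimes Q_a\phi_i\otimes\cdots\otimes\phi_m)=(p_i)_{ab}\;\phi_1\otimes\dots\otimes\phi_m ,\label{eq:chiralring}
\end{equation}
and the antichiral case is similar. Thus pure correlators in a supersymmetric theory are constants, a well-known fact \cite{NSVZ}. Pure tensors are annihilated by $T$. The next lemma, proved in Appendix \ref{app:kernel}, says that they are all that $T$ misses.

\begin{lemma}\label{lem:kernel}
If $O\in M$ is even and $TO=0$, then $O$ is the sum of an element of $\sum_\alpha Q_\alpha M$ and an $R$-linear combination of pure tensors.
\end{lemma}

\subsection{Positivity from Decay Kinematics}

Let $\Pi$ be the projection of $M$ onto tensors with at most $n$ fermions. The following lemma is the main step.

\begin{lemma}\label{lem:positivity}
If $O\in\Pi M$ and $\Pi TO=0$, then $TO=0$.
\end{lemma}

\begin{proof}
If $m=1$, the momentum is zero and the image of $T$ is bosonic, so $TO=\Pi TO$. Let $m\ge2$.

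The entries of $TO$ are polynomials in $p_2,\dots,p_m$. Positive definite Hermitian matrices form an open subset of a real form of the complex matrices. It therefore suffices to prove $TO=0$ when $p_2,\dots,p_m$ are positive definite, so that $p_1=-P$ with $P=p_2+\dots+p_m>0$. These are the Lorentzian momenta of one massive particle decaying into $m-1$ others. Fix such a point.

Massive supermultiplets are Fock spaces \cite{SS}. In detail, for $i\ge2$ the supercharges in slot $i$ obey canonical anticommutation relations after a linear change of basis. Hence $V$ is a direct sum of Fock spaces built on vacua of definite parity. It has an inner product in which bosons are orthogonal to fermions and $\tQ_a=Q_a^\dagger$. The same holds in slot $1$, with $\tQ_a=-Q_a^\dagger$. Give $V^{\otimes m}$ the product inner product $(\cdot,\cdot)$. Then $\Pi$ is an orthogonal projection.

Transform the $Q_a$ by the matrix $P^{-1/2}$ and the $\tQ_a$ by its complex conjugate. This multiplies $T$ by a nonzero number and sets $P=\mathbf 1$. Separating slot $1$ from the others, we have
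\begin{equation}
Q_a=A_a+B_a,\qquad \tQ_a=-A_a^\dagger+B_a^\dagger ,
\end{equation}
where $A_1,\dots,A_r,B_1,\dots,B_r$ are $2r$ canonical fermion modes and the $A_a$ act on slot $1$ only.

Let $g_a=2A_a^\dagger A_a-1$. This Hermitian involution anticommutes with $A_a$ and $A_a^\dagger$, and commutes with all other modes. Using $A_ag_a=A_a$ and $A_a^\dagger g_a=-A_a^\dagger$, we find
\begin{equation}
H_a:=Q_a\tQ_a\,g_a=A_aA_a^\dagger+A_aB_a^\dagger+B_aA_a^\dagger+g_aB_aB_a^\dagger .
\end{equation}
On the Fock space of the two modes $A_a,B_a$, this operator annihilates the empty and the doubly occupied state. On the two singly occupied states it is the matrix $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Hence $H_a\ge0$. The $H_a$ commute with each other, so with $g=g_1\cdots g_r$ we obtain
\begin{equation}
H:=H_1\cdots H_r\ge0,\qquad T=\pm Hg .\label{eq:positive}
\end{equation}

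The operator $g$ is even and acts on a single slot. It therefore preserves fermion number, and $gO=\Pi gO$. Consequently
\[
(gO,HgO)=\pm(gO,TO)=\pm(gO,\Pi TO)=0 .
\]
Since $H\ge0$, this gives $HgO=0$, that is, $TO=0$.
\end{proof}

\subsection{Construction of the Seed}\label{sec:seed}

We need two more tools. The first is Malgrange's theorem that $\mathcal S'(\R^D)$ is an injective module over the ring $\C[\partial_1,\dots,\partial_D]$; see \cite{malgrange} and \cite[Theorem 1.1]{shankar}. For us it says that \emph{an $R$-linear map from a submodule of an $R$-module into $\cT$ extends to the whole module}. The second tool turns correlators into a network. It is proved in Appendix \ref{app:moments}.

\begin{lemma}\label{lem:moments}
Let $n$ be even, and let $z_1,z_2,\dots$ be at most countably many variables, each commuting or anticommuting. Let $\nu$ be a linear functional on polynomials in the $z_i$, with $\nu(1)=1$. Suppose that $\nu$ vanishes on monomials whose number of anticommuting factors is odd or greater than $n$. Then the $z_i$ can be represented by random elements of $\Lambda[\chi_1,\dots,\chi_n]$, of the correct parity, so that $\nu=\E\int d^n\chi\,\rho\,(\cdot)$ for a fixed Gaussian density $\rho$. In each draw only finitely many $z_i$ are nonzero, and their coefficients have finite moments of all orders.
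\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By \eqref{eq:chiralring}, the pure correlators of the target are constants. Apply Lemma \ref{lem:moments} to finitely many commuting variables, one for each lowest component. This gives a constant network $\vev\cdot_0$ that has the same pure correlators as the target, and whose other $m$-point functions vanish for $m\ge1$.

Fix $m\ge1$. Let $G$ and $G_0$ be the $m$-point maps of the target and of the constant network, and let $M_n$ be the even part of $\Pi M$. We want an $R$-linear map $\nu_m:M_n\to\cT$ such that
\begin{equation}
\nu_m(\Pi TO)=(G-G_0)(O)\qquad\text{for all }O\in M_n .\label{eq:seed}
\end{equation}
Suppose that $O\in M_n$ and $\Pi TO=0$. Then $TO=0$ by Lemma \ref{lem:positivity}. The map $G-G_0$ vanishes on $\sum_\alpha Q_\alpha M$ and on pure tensors, so $(G-G_0)(O)=0$ by Lemma \ref{lem:kernel}. Hence \eqref{eq:seed} defines $\nu_m$ consistently on the submodule $\Pi TM_n$. Malgrange's theorem extends it to $M_n$. Extend it to $M$ by zero on odd tensors and on tensors with more than $n$ fermions.

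Signed permutations of the slots commute with $T$, $\Pi$ and $G-G_0$. We may therefore average $\nu_m$ over them without spoiling \eqref{eq:seed}. If $d=4$ and the target is rotation invariant, we also average over the compact group $\mathrm{Spin}(4)$, under which $T$ and $\Pi$ are invariant.

The maps $\nu_m$, together with $\nu(1)=1$, now define a theory $\nu$ that vanishes on $\cA_j$ for $j>n$. Apply Lemma \ref{lem:moments} to the variables $z_{u,h}=u(h)$, where $h$ runs over the real orthonormal Hermite functions. The network
\begin{equation}
u_\omega(x)=\sum_h z_{u,h}\,h(x)
\end{equation}
realizes $\nu$ with $n$ Grassmann parameters. Take it as the seed in \eqref{eq:master}. For $O\in\cA_j$ with $j\le n$, equation \eqref{eq:seed} gives $\vev O'=\vev O_0+\nu(TO)=\vev O$.
\end{proof}

\section{Optimality of the Count}\label{sec:lower}

The bound of Theorem \ref{thm:upper} is attained by every clustering theory that fluctuates at the level of two-point functions. Examples are the supersymmetric oscillator and the free massive Wess--Zumino model.

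\begin{theorem}\label{thm:lower}
Let $\vev\cdot$ be a clustering supersymmetric theory with a nonzero connected two-point function, and let $n\ge0$ be even. No supersymmetric theory $\vev\cdot'$ both agrees with $\vev\cdot$ on $\cA_n$ and vanishes on $\cA_{n+q}$. Consequently $k_n=n+q$.
\end{theorem}

The last statement follows from the first and Theorem \ref{thm:upper}, because a network with fewer than $n+q$ Grassmann parameters vanishes on $\cA_{n+q}$. To prove the first, we derive an identity that the existence of $\vev\cdot'$ would impose on the target, and then show that clustering violates it.

\subsection{A Ward Identity for Networks with Too Few Parameters}

Write $Q_\alpha=L_\alpha+U_\alpha$ on $\cA$. The odd derivation $L_\alpha$ acts as $Q_\alpha$ on fermions and as zero on bosons, so it lowers fermion number by one. The derivation $U_\alpha$ raises it by one. A derivation that lowers fermion number by two vanishes on the generators of $\cA$, and so is zero. In terms of graded commutators,
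\begin{equation}
[L_\alpha,L_\beta]=0,\qquad [L_\alpha,[L_\beta,[L_\gamma,U_\delta]]]=0.\label{eq:triple}
\end{equation}

Suppose that $\vev\cdot'$ exists. We claim that
\begin{equation}
\vev{L_1\cdots L_q\,O}=0\qquad\text{for all }O\in\cA_{n+q}.\label{eq:obstruction}
\end{equation}
The observable in \eqref{eq:obstruction} lies in $\cA_n$, so we may evaluate it in $\vev\cdot'$. For $Y\in\cA_{n+q-1}$ the Ward identity gives
\begin{equation}
\vev{L_\alpha Y}'=-\vev{U_\alpha Y}'=0.\label{eq:toprung}
\end{equation}
For $q=2$ this is the claim, with $Y=L_2O$. For $q=4$, the Ward identity gives $\vev{L_1L_2L_3L_4O}'=-\vev{U_1L_2L_3L_4O}'$. By \eqref{eq:triple}, $U_1L_2L_3L_4$ is a signed sum of reorderings of itself that have some $L_\alpha$ on the far left. Applied to $O$, each of these has the form $L_\alpha Y$ with $Y\in\cA_{n+3}$. The claim follows from \eqref{eq:toprung}.

\subsection{Reduction to Two Fermions}

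Introduce auxiliary Grassmann variables $\epsilon_1,\dots,\epsilon_q$, and define the linear spaces
\begin{equation}
S_j=\big\{\vev{e^{\epsilon\cdot L}O}\;:\;O\in\cA_j\big\}\subset\Lambda[\epsilon].
\end{equation}
Equation \eqref{eq:obstruction} says that no element of $S_{n+q}$ has a term of top degree in $\epsilon$.

The map $e^{\epsilon\cdot L}$ respects products and commutes with translations. By clustering, $\vev{e^{\epsilon\cdot L}(O_1\tau_aO_2)}$ tends to $\vev{e^{\epsilon\cdot L}O_1}\vev{e^{\epsilon\cdot L}O_2}$. Each $S_j$ is finite-dimensional and hence closed, so
\begin{equation}
S_j\,S_l\subset S_{j+l}.
\end{equation}
We show below that $S_2$ contains an element $1+\Omega$, with $\Omega$ quadratic in $\epsilon$ and $\Omega^r\neq0$. It follows that $(1+\Omega)^{n/2+r}$ lies in $S_{n+q}$. Its top term is $\binom{n/2+r}{r}\Omega^r\ne0$, which contradicts \eqref{eq:obstruction}.

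\subsection{The Two-Point Function}

It remains to find $\Omega$. Take $m=2$, so that $R=\C[p]$ with $p=p_1=-p_2$. A connected two-point function that is a polynomial in $x_1-x_2$ must vanish, by clustering. Some two-point function is therefore not a polynomial, and the support of its Fourier transform contains a real momentum $k\ne0$. Let $p^0$ be the corresponding value of $p$. It is an invertible matrix.

Evaluate the elements of $\ker G\subset M$ at $p^0$. The resulting vectors do not span $V\otimes V$. If they did, Cramer's rule would give a polynomial $h$ with $h(p^0)\ne0$ and $hM\subset\ker G$, and all the Fourier transforms would vanish near $k$. So there is a nonzero linear form $\beta$ on $V\otimes V$ that annihilates these vectors. From now on all operators are evaluated at $p^0$. Since $\ker G$ contains the odd tensors and $Q_\alpha M$, the form $\beta$ is even and $\beta\circ Q_\alpha=0$.

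For fermions $\psi,\psi'\in V$ we have
\begin{equation}
\beta\big(e^{\epsilon\cdot L}(\psi\otimes\psi')\big)\in S_2 .\label{eq:inS2}
\end{equation}
Indeed, let $\ell$ be a linear form on $\Lambda[\epsilon]$ that vanishes on $S_2$. Then $\ell\big(e^{\epsilon\cdot L}(\psi\otimes\psi')\big)$, regarded as an element of $M$, lies in $\ker G$. Its value at $p^0$ is annihilated by $\beta$, so $\ell$ vanishes on the left side of \eqref{eq:inS2}.

To compute this element, write $\epsilon\cdot Q=D_1+D_2$ for the parts acting on the two slots. On $\psi\otimes\psi'$ we have $e^{\epsilon\cdot L}=(1+D_2)(1+D_1)$. Using $\beta\circ(D_1+D_2)=0$, we may replace this by $1-D_1^2$. Thus \eqref{eq:inS2} equals
\begin{equation}
\beta(\psi\otimes\psi')+\sum_{\alpha<\gamma}\epsilon_\alpha\epsilon_\gamma\;\beta\big((Q_\alpha Q_\gamma-Q_\gamma Q_\alpha)\psi\otimes\psi'\big),\label{eq:twoform}
\end{equation}
where the supercharges now act on the first slot only.

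Since $p^0$ is invertible, a linear change of the $\tQ_a$, with the dual change of the $\epsilon$'s, makes $\{Q_a,\tQ_b\}=\delta_{ab}$ in the first slot. The operators $J_a=Q_a\tQ_a-\tQ_aQ_a$ are then commuting even involutions of $V$. Both $Q_a$ and $\tQ_a$ reverse the eigenvalue of $J_a$ and preserve that of $J_b$ for $b\neq a$.

The identity $\beta\circ Q_\alpha=0$ lets us move a supercharge from one slot to the other, at the cost of a sign. The odd operator $Q_1+\tQ_1$ squares to $1$ in the first slot. So if $\beta$ is nonzero on a pair of bosons, it is also nonzero on a pair of fermions. In either case there are fermions $\psi_0,\psi_0'$ with $\beta(\psi_0\otimes\psi_0')\neq0$. For some projection $\pi$ onto a joint eigenspace of the $J_a$ we then have $\beta(\pi\psi_0\otimes\psi_0')\ne0$, and we rescale this number to $1$. Put $\psi=\pi\psi_0$. Since $\pi$ is an even polynomial in the supercharges, moving it to the second slot gives a fermion $\psi'$ such that $\beta(u\otimes\psi')=\beta(\pi u\otimes\psi_0')$ for all fermions $u$.

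For this pair the first term of \eqref{eq:twoform} is $1$. A commutator of supercharges with different indices $a$ maps $\psi$ into another joint eigenspace, so it does not contribute. What remains is $1+\Omega$ with
\begin{equation}
\Omega=\sum_{a=1}^r\pm\,\epsilon_a\epsilon_{r+a}.
\end{equation}
Then $\Omega^r\ne0$, which completes the proof of Theorem \ref{thm:lower}.\qed

\section{Applications}\label{sec:applications}

The seed of Section \ref{sec:upper} comes from an existence theorem. When only the lowest components are prescribed, a seed can be written in closed form.

\subsection{Superpartners for an Ordinary Network}

\begin{theorem}\label{thm:partners}
Let $\varphi,\tilde\varphi$ be the outputs of a network without Grassmann parameters. Assume that the draws are smooth, that the correlators are translation invariant, and that every moment of the fields and their derivatives is bounded uniformly in $x$.
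\begin{enumerate}
\item[(a)] For $d=1$ or $4$, the correlators of $\varphi$ are those of the lowest component of a general superfield in a supersymmetric network with $q$ Grassmann parameters.
\item[(b)] For $d=4$, the correlators of $(\varphi,\tilde\varphi)$ are those of the lowest components of a chiral and an antichiral superfield in a supersymmetric theory if and only if all $\E[\varphi(x_1)\cdots\varphi(x_m)]$ and $\E[\tilde\varphi(x_1)\cdots\tilde\varphi(x_m)]$ are constant. In that case a network with four Grassmann parameters suffices.
\end{enumerate}
\end{theorem}

\begin{proof}
Split the $q$ biases into $\eta$ and $\tilde\eta$, which shift $\theta$ and $\tilde\theta$. Let $\delta(\cdot)$ denote the top monomial in $r$ odd variables, normalized so that $\delta(\eta)\delta(\tilde\eta)$ integrates to $1$. Draw $s,t$ uniformly from $[0,1]$, independently of each other and of the given network. The seeds below have bounded, translation-invariant correlators, so \eqref{eq:master} applies.

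For (a), take the seed $[s+\delta(\theta)\delta(\tilde\theta)]\,\varphi(x)$. In $d=4$ the supertranslation layer turns it into
\begin{equation}
\Phi(x,\theta,\tilde\theta)=\big[s+\delta(\theta+\eta)\,\delta(\tilde\theta+\tilde\eta)\big]\;\varphi\big(x+i\theta\sigma\tilde\eta-i\eta\sigma\tilde\theta\big),
\end{equation}
and similarly in $d=1$. The lowest component is $[s+\delta(\eta)\delta(\tilde\eta)]\varphi(x)$. For a polynomial $O$ in this component, the Berezin integral gives $\frac{d}{ds}O(s\varphi)$. Taking the constant network to be zero, we obtain
\begin{equation}
\vev O'=O(0)+\E\int_0^1ds\;\frac{d}{ds}O(s\varphi)=\E\,O(\varphi).
\end{equation}

In (b), necessity is \eqref{eq:chiralring}. For sufficiency, draw an independent uniform sign $\zeta=\pm1$ and take the seed
\begin{equation}
\Phi=[s+\zeta\,\delta(\theta)]\,\varphi(x+i\theta\sigma\tilde\theta),\qquad \tilde\Phi=[t+\delta(\tilde\theta)]\,\tilde\varphi(x-i\theta\sigma\tilde\theta),\label{eq:chiralseed}
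\end{equation}
with density $\zeta$. After the supertranslation layer, the lowest components are \eqref{eq:chiralseed} with $(\theta,\tilde\theta)$ replaced by $(\eta,\tilde\eta)$. The average over $\zeta$ keeps only the term linear in $\zeta\delta(\eta)$, and the factor $\delta(\eta)$ removes the shifts of $x$. The seed therefore contributes
\begin{equation}
\E\int_0^1\!\!\int_0^1 ds\,dt\;\partial_s\partial_t\,O(s\varphi,t\tilde\varphi)=\E\big[O(\varphi,\tilde\varphi)-O(\varphi,0)-O(0,\tilde\varphi)+O(0,0)\big].
\end{equation}
This is the required value on monomials containing both fields, and zero on the rest. The remaining correlators are constants, which Lemma \ref{lem:moments} supplies through a constant network whose mixed moments vanish.
\end{proof}

\subsection{The Free Wess--Zumino Model}

Apply \eqref{eq:chiralseed} to a single neuron $\varphi=Ae^{i(W\cdot x+b)}$, with $\tilde\varphi=\bar\varphi$ and $b$ uniform on $[-\pi,\pi]$. Draw $W$ with density proportional to $1/W^2$ on the ball $|W|<\Lambda$, the propagator-weighted sampling advocated in \cite{zhang}. For a suitable constant $A$,
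\begin{equation}
\E[\varphi(x)\tilde\varphi(0)]=\int_{|k|<\Lambda}\frac{d^4k}{(2\pi)^4}\,\frac{e^{ik\cdot x}}{k^2}.
\end{equation}
The pure correlators vanish, so the constant network is zero.

Sum $N$ independent copies of the resulting supersymmetric neuron, with weight $N^{-1/2}$. The sum is exactly supersymmetric at every width. Each copy is normalized, so connected correlators add, and the $m$-point one scales as $N^{1-m/2}$, as in the central limit theorem of \cite{FHMR}. The average over $b$ removes the one-point functions, $\vev{\Phi\Phi}$ and $\vev{\tilde\Phi\tilde\Phi}$. The Ward identities determine $\vev{\Phi\tilde\Phi}$ from its lowest component, by the second case in Appendix \ref{app:kernel}. The correlators therefore converge as $N\to\infty$ to those of the free massless Wess--Zumino model with cutoff $\Lambda$.

\subsection{Bosonic Ward Identities in Quantum Mechanics}

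Nicolai characterized supersymmetric actions by a property of their bosonic measures \cite{nicolai}. The case $n=0$ of our argument gives a characterization that uses only correlators. Let $d=1$ and take one general superfield. Write $\partial=\partial_{11}$, and let $F=(Q\tQ-\tQ Q)\phi$ be the auxiliary field.

\begin{theorem}\label{thm:qm}
A normalized, translation-invariant, tempered family of correlators of commuting fields $\phi,F$ is the bosonic sector of a supersymmetric theory if and only if
\begin{equation}
\Big\langle\prod_{i=1}^m(F+\partial\phi)(\tau_i)\Big\rangle=\Big\langle\prod_{i=1}^m(F-\partial\phi)(\tau_i)\Big\rangle=0\quad\text{for all }m\ge1,\label{eq:nicolai}
\end{equation}
and $\vev{\phi(\tau_1)F(\tau_2)}=\vev{F(\tau_1)\phi(\tau_2)}$. In that case it is the bosonic sector of a supersymmetric network with two Grassmann parameters.
\end{theorem}

\begin{proof}
Let $n=0$, and let $K$ be the kernel of $\Pi T$ on the bosonic tensors $\Pi M$. There are no pure tensors here, so Lemmas \ref{lem:kernel} and \ref{lem:positivity} show that every supersymmetric theory vanishes on $K$. Conversely, if a bosonic family vanishes on $K$ for every $m$, then \eqref{eq:seed} is consistent with $G_0=0$, and Section \ref{sec:seed} produces the network. It remains to compute $K$.

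On bosonic tensors, $\Pi T$ is the sum over slots of $Q\tQ$. For $m=1$ its kernel is spanned by $F$. For $m\ge2$, work over the fraction field of $R$. In slot $i$, the vectors $F+p_i\phi$ and $F-p_i\phi$ form an eigenbasis of $Q\tQ$, with eigenvalues $p_i$ and $0$. The eigenvalues of $\Pi T$ are thus the sums $\sum_{i\in I}p_i$, which vanish only when $I$ is empty or contains every slot. Every element of $K$ therefore has the form
\[
a_+O_++a_-O_-,\qquad O_\pm=\bigotimes_{i=1}^m(F\pm p_i\phi),
\]
with rational $a_\pm$. The coefficients of the tensors with at most one $\phi$ show that $a_++a_-\in R$ and $(a_+-a_-)p_i\in R$ for all $i$.

If $m\ge3$, then $p_2$ and $p_3$ are coprime, so $a_\pm\in R$ and $K$ is generated by $O_\pm$. If $m=2$, there is one more generator, $(O_+-O_-)/(2p_1)=\phi\otimes F-F\otimes\phi$. These generators give the stated conditions.
\end{proof}

\section{Conclusions}

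We have determined the Grassmann cost of exact supersymmetry for off-shell scalar superfields with tempered correlators, in the two superspaces of \cite{FHMR}.

In Section \ref{sec:setup} we placed the uniform Grassmann density on a bias for the odd inputs, and restored normalization with a constant network. In Section \ref{sec:upper} we showed that networks of this form, with $n+q$ Grassmann parameters, reproduce all correlators with at most $n$ fermions. Every such theory is therefore a limit of exactly supersymmetric networks, and each correlator is exact from some point in the sequence on. The sharp count came from the factorization \eqref{eq:positive} of the product of all supercharges. In Section \ref{sec:lower} we showed that no architecture does better for a clustering theory with a nonzero connected two-point function. Section \ref{sec:applications} gave closed-form networks for prescribed lowest components, and the complete list of bosonic Ward identities for one general superfield in one dimension.

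Theorem \ref{thm:upper} is a representation theorem. It assumes that the target theory exists, its seed is complex-valued and of unbounded random width, and it gives no bound on the cost of sampling. Correlators with more than $n$ fermions are not controlled, and we do not claim reflection positivity for the networks. Two natural next steps are to find an explicit seed for an interacting Wess--Zumino model, and to decide whether the count $n+q$ persists for extended supersymmetry, where the argument of Section \ref{sec:lower} would need a replacement for \eqref{eq:triple}.

\appendix

\section{The Kernel of the Product of All Supercharges}\label{app:kernel}

We prove Lemma \ref{lem:kernel}. The module $M$ is a direct sum of sectors, one for each assignment of a superfield to each slot, and the supercharges preserve each sector. We work in one sector and reorder the slots as convenient.

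Suppose first that a sector has an $R$-basis of the form $\{Q^I\tQ^Je_j\}$, where $I,J$ run over all subsets of $\{1,\dots,r\}$. Modulo $\sum_\alpha Q_\alpha M$ we can write $O=\sum_jc_je_j$. Then $TO=\sum_jc_jTe_j$, and the $Te_j$ are basis elements. So $TO=0$ forces every $c_j=0$, which proves the lemma in that sector. Such a basis exists in the first two of the following three cases.

\emph{Slot 1 is general.} Let $w$ run over the basis tensors of the other slots. By the Leibniz rule, $Q^I\tQ^J(\phi\otimes w)$ equals $(Q^I\tQ^J\phi)\otimes w$ plus terms of lower level in slot $1$. The change of basis is unitriangular, so we may take the $e_j$ to be the tensors $\phi\otimes w$.

\emph{Slot 1 is chiral and slot 2 is antichiral.} Now $Q^I\tQ^J(\phi\otimes\tilde\phi\otimes w)$ equals $Q^I\phi\otimes\tQ^J\tilde\phi\otimes w$ plus terms of lower total level in the first two slots. We may take the $e_j$ to be the tensors $\phi\otimes\tilde\phi\otimes w$.

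\emph{All slots are chiral.} The antichiral case is symmetric. The same triangularity shows that the $Q^I(\phi\otimes w)$ form a basis. Modulo $\sum_aQ_aM$ we may thus take $O=\phi\otimes w$, where $w$ is an even $R$-linear combination of tensors in slots $2,\dots,m$. If $m=1$ we are done. Otherwise $TO=Q_1\cdots Q_r(\phi\otimes\tQ_1\cdots\tQ_rw)$, so $TO=0$ implies
\begin{equation}
\tQ_1\cdots\tQ_r\,w=0 .\label{eq:killed}
\end{equation}
The tensors in slots $2,\dots,m$ form an exterior algebra over $R$ on $s=r(m-1)$ generators $e_{ia}$, where $e_{ia}$ records a $Q_a$ in slot $i$. On this algebra
\[
\tQ_b=\sum_{i\ge2,\;a}(p_i)_{ab}\,\frac{\partial}{\partial e_{ia}} .
\]
Identify degree $l$ with degree $s-l$ by Hodge duality. Up to signs, $\tQ_b$ becomes exterior multiplication by a one-form $\gamma_b$. The coefficients of $\gamma_1,\dots,\gamma_r$ form an $r\times s$ matrix whose entries are the independent variables of $R$.

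We now use Saito's form of the de Rham lemma \cite{saito}. \emph{Let $\gamma_1,\dots,\gamma_r$ be elements of a finite free module over a Noetherian ring, and let $\mathfrak a$ be the ideal generated by the coefficients of $\gamma_1\wedge\dots\wedge\gamma_r$. If a form $v$ has degree less than the depth of $\mathfrak a$ and $\gamma_1\wedge\dots\wedge\gamma_r\wedge v=0$, then $v=\sum_b\gamma_b\wedge v_b$ for some forms $v_b$.}

In a polynomial ring over $\C$, the depth of an ideal is the codimension of its zero set. Here the zero set consists of the $r\times s$ matrices of rank less than $r$, and has codimension $s-r+1$. Equation \eqref{eq:killed} holds separately in each degree. Hence every homogeneous part of $w$ of degree $l\ge r$ has the form $\sum_b\tQ_bw_b$, and contributes $\sum_b\tQ_b(\phi\otimes w_b)$ to $O$. Since $w$ is even and $r\le2$, only the part of degree zero remains. It contributes a multiple of a pure tensor.\qed

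\section{Networks with Prescribed Correlators}\label{app:moments}

We prove Lemma \ref{lem:moments}. The idea of representing complex moments by a positive measure on complex variables is taken from \cite{salcedo,weingarten}. We use a version with random phases that isolates one monomial at a time.

Take $\rho=\exp(\chi_1\chi_2+\dots+\chi_{n-1}\chi_n)$ and $\int d^n\chi\,\chi_1\cdots\chi_n=1$. Then $\int d^n\chi\,\rho\,\chi_1\cdots\chi_j=1$ for every even $j\le n$, including $j=0$.

Write monomials as $z^\mu=\prod_iz_i^{\mu_i}$, in increasing order of $i$, and set $c_\mu=\nu(z^\mu)$. Enumerate the multi-indices $\mu\ne0$ with $c_\mu\ne0$ by $t=1,2,\dots$, and select the $t$-th one with probability
\[
\pi_\mu=\frac{4^{-t}}{1+2|c_\mu|}.
\]
With the remaining probability, set all $z_i=0$.

Given $\mu$, set $z_i=0$ when $\mu_i=0$. For the other indices, draw angles $\vartheta_i$ with joint density $1+\cos(\mu\cdot\vartheta)$ relative to the uniform distribution. Set $z_i=a_ie^{i\vartheta_i}$ if $z_i$ is commuting, and $z_i=a_ie^{i\vartheta_i}\chi_l$ if $z_i$ is the $l$-th anticommuting factor of $z^\mu$. The complex amplitudes $a_i$ are specified below, and satisfy
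\begin{equation}
\prod_ia_i^{\mu_i}=2c_\mu/\pi_\mu .\label{eq:amplitudes}
\end{equation}
Consider a monomial $z^\lambda$ with $\lambda\neq0$. It vanishes unless $\lambda$ is supported within the support of $\mu$. In that case the average of $e^{i\lambda\cdot\vartheta}$ is $\frac12$ if $\lambda=\mu$ and zero otherwise, because $\lambda$ has no negative entries. The conditional expectation of $z^\lambda$, including the Berezin integral, is therefore $\delta_{\lambda\mu}c_\mu/\pi_\mu$. Averaging over $\mu$ gives $c_\lambda$, provided that the expectations converge absolutely.

To ensure this, let $|\mu|$ be the degree of $\mu$ and $h(\mu)$ the largest index in its support. If $|\mu|\ge h(\mu)$, take all the $a_i$ equal to a $|\mu|$-th root of \eqref{eq:amplitudes}. If $|\mu|<h(\mu)$, take $a_i=1$ for $i\neq h(\mu)$, and solve \eqref{eq:amplitudes} for the last amplitude.

Fix an index $i$ and an integer $\ell\ge1$. Among the $\mu$ of the second kind, only finitely many have $h(\mu)=i$, and the others contribute at most $\sum_\mu\pi_\mu$ to $\E|a_i|^\ell$. Among those of the first kind, only finitely many have $|\mu|<2\ell$. Each of the others contributes at most
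\[
\pi_\mu\max\big(1,\,2|c_\mu|/\pi_\mu\big)^{1/2}\le4^{-t}+2^{-t}.
\]
Thus $\E|a_i|^\ell<\infty$ for all $i$ and $\ell$. H\"older's inequality then gives absolute convergence for every monomial.\qed

\begin{thebibliography}{99}
\small

\bibitem{neal} R.~M.~Neal, \emph{Bayesian Learning for Neural Networks}, Ph.D.\ thesis, University of Toronto (1995).

\bibitem{HMS} J.~Halverson, A.~Maiti and K.~Stoner, \emph{Neural networks and quantum field theory}, Mach.\ Learn.\ Sci.\ Tech.\ \textbf{2} (2021) 035002.

\bibitem{building} J.~Halverson, \emph{Building quantum field theories out of neurons}, arXiv:2112.04527.

\bibitem{DHMSS} M.~Demirtas, J.~Halverson, A.~Maiti, M.~D.~Schwartz and K.~Stoner, \emph{Neural network field theories: non-Gaussianity, actions, and locality}, Mach.\ Learn.\ Sci.\ Tech.\ \textbf{5} (2024) 015002.

\bibitem{FHM} C.~Ferko, J.~Halverson and A.~Mutchler, \emph{Universality of neural network field theory}, arXiv:2601.14453.

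\bibitem{FM} C.~Ferko and A.~Mutchler, \emph{Neural network field theory at finite width}, arXiv:2608.21588.

\bibitem{harvey} T.~R.~Harvey, \emph{What neural network field theory can and cannot realise on a computer}, arXiv:2608.21523.

\bibitem{FHMR} S.~Frank, J.~Halverson, A.~Maiti and F.~Ruehle, \emph{Fermions and supersymmetry in neural network field theories}, arXiv:2511.16741.

\bibitem{robinson} B.~Robinson, \emph{Virasoro symmetry in neural network field theories}, arXiv:2512.24420.

\bibitem{NSVZ} V.~A.~Novikov, M.~A.~Shifman, A.~I.~Vainshtein and V.~I.~Zakharov, \emph{Instanton effects in supersymmetric theories}, Nucl.\ Phys.\ B \textbf{229} (1983) 407.

\bibitem{VA} D.~V.~Volkov and V.~P.~Akulov, \emph{Is the neutrino a Goldstone particle?}, Phys.\ Lett.\ B \textbf{46} (1973) 109.

\bibitem{IK} E.~A.~Ivanov and A.~A.~Kapustnikov, \emph{General relationship between linear and nonlinear realisations of supersymmetry}, J.\ Phys.\ A \textbf{11} (1978) 2375.

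\bibitem{EFK} H.~Elvang, D.~Z.~Freedman and M.~Kiermaier, \emph{Solution to the Ward identities for superamplitudes}, JHEP \textbf{10} (2010) 103.

\bibitem{WB} J.~Wess and J.~Bagger, \emph{Supersymmetry and Supergravity}, 2nd ed., Princeton University Press (1992).

\bibitem{SS} A.~Salam and J.~Strathdee, \emph{Unitary representations of super-gauge symmetries}, Nucl.\ Phys.\ B \textbf{80} (1974) 499.

\bibitem{malgrange} B.~Malgrange, \emph{Division des distributions. IV: applications}, S\'eminaire Schwartz \textbf{4} (1959--60), exp.\ 25; \emph{Syst\`emes diff\'erentiels \`a coefficients constants}, S\'eminaire Bourbaki (1962--63), exp.\ 246.

\bibitem{shankar} S.~Shankar, \emph{Controllability and vector potential: six lectures at Steklov}, arXiv:1911.01238.

\bibitem{zhang} Z.~Zhang, \emph{Optimal architecture and fundamental bounds in neural network field theory}, arXiv:2604.27050.

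\bibitem{nicolai} H.~Nicolai, \emph{On a new characterization of scalar supersymmetric theories}, Phys.\ Lett.\ B \textbf{89} (1980) 341.

\bibitem{saito} K.~Saito, \emph{On a generalization of de Rham lemma}, Ann.\ Inst.\ Fourier \textbf{26}, no.\ 2 (1976) 165.

\bibitem{salcedo} L.~L.~Salcedo, \emph{Representation of complex probabilities}, J.\ Math.\ Phys.\ \textbf{38} (1997) 1710.

\bibitem{weingarten} D.~Weingarten, \emph{Complex probabilities on $\R^N$ as real probabilities on $\C^N$ and an application to path integrals}, Phys.\ Rev.\ Lett.\ \textbf{89} (2002) 240201.

\end{thebibliography}

\end{document}
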